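# A Short Convergence Proof for the MPEC Alternating Direction Method in Sparsity Constrained Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Ghanem (2016) proposed an alternating direction method, MPEC-ADM, for minimizing a convex Lipschitz function under a sparsity constraint. Their main theorem asserts that if the primal iterates are bounded, the whole sequence has finite length and converges to a KKT point. We give a short, elementary proof of convergence under the same hypotheses, without the Kurdyka–Łojasiewicz inequality or semi-algebraicity. The proof also gives finite length for the auxiliary variable and the multiplier. The one remaining assertion, finite length of the primal variable, is false: we construct a semi-algebraic counterexample.

**Keywords:** Sparsity Constraint, MPEC, Alternating Direction Method, Quasi-Fejér Sequence, Finite Length

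## 1. Introduction

The problem studied here is

$$\min_x\ f(x)\quad\text{s.t.}\quad\|Ax\|_0\le k,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, $A\in\mathbb R^{m\times n}$ has rank $m$, and $0<k<m$ is an integer. MPEC-ADM produces a primal variable $x^t$, an auxiliary variable $v^t$ and a multiplier $\pi^t$. Theorem 12 of Yuan and Ghanem (2016) states that if $(x^t)$ is bounded, then $(x^t,v^t,\pi^t)$ has finite length and converges to a first-order KKT point.

**Challenges and Contributions:** There are three issues to settle.

**(a)** The multiplier never decreases, so it must be shown to stay bounded. We obtain this, and the finite length of $(v^t,\pi^t)$, from one inequality that uses the integrality of $k$.

**(b)** Stationarity of cluster points does not give convergence. Convexity of the $x$-subproblem shows that iterates which come close to a cluster point cannot leave it.

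**(c)** We do not prove the clause $\sum_t\|x^{t+1}-x^t\|<\infty$, because it is false (Theorem 4). Every other assertion of the original theorem is proved with no added hypothesis (Theorem 3).

**Organization and Notations:** Section 2 reviews earlier work. Section 3 contains the entire convergence proof. Section 4 discusses the false clause, and Appendix A gives the counterexample, which Section 3 does not use. We write $\odot$ for the entrywise product, $\Delta u^t=u^t-u^{t-1}$, and $u_+=\max(u,0)$. Absolute values and inequalities of vectors are entrywise. The least singular value of $A$ is $\sigma>0$.

## 2. Related Work

Three kinds of convergence argument are relevant.

**Kurdyka–Łojasiewicz (KL) arguments.** **(a)** The closest work is Yuan and Ghanem (2016), who follow Attouch et al. (2010) and Bolte et al. (2014). They use two exactness theorems for the augmented Lagrangian, a subgradient estimate and the KL inequality. We know of no other proof for this algorithm. We keep two of their observations, rederived in (4) and (6) below. **(b)** Li and Pong (2015) analyze nonconvex ADMM with linear coupling, and Xie and Shanbhag (2017) study other ADMM schemes for complementarity formulations of $\ell_0$ problems.

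**Assumptions on the multipliers.** For a related method, Yuan and Ghanem (2018) assume that the multipliers are bounded with square-summable increments, and conclude that cluster points are KKT points. Here these properties are proved.

**Fejér arguments.** **(a)** Our last step is a local form of the classical quasi-Fejér argument (Rockafellar, 1976; Combettes, 2001). **(b)** Alternating projections between tangent convex sets are known to converge slowly and can have infinite length (Borwein et al., 2014; Bauschke and Tung, 2026). Our counterexample makes MPEC-ADM imitate such a sequence.

## 3. Alternating Direction Method

### 3.1 Separable MPEC Reformulation

Let $I$ be the indicator function of $\Omega=\{v\in[0,1]^m:\sum_iv_i\ge m-k\}$. Problem (1) amounts to minimizing $f(x)+I(v)$ subject to $|Ax|\odot v=0$. A KKT point is a triple satisfying

$$0\in\partial f(x)+A^T(\pi\odot v\odot\partial|Ax|),\qquad 0\in\pi\odot|Ax|+\partial I(v),\qquad|Ax|\odot v=0,\tag{2}$$

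where $\partial|Ax|$ is the entrywise subdifferential of the absolute value at $Ax$.

### 3.2 Optimization Framework

Fix $\alpha,\mu,\eta>0$ and put

$$\mathcal L(x,v,\pi)=f(x)+I(v)+\langle\pi,|Ax|\odot v\rangle+\tfrac\alpha2\big\||Ax|\odot v\big\|^2.$$

Starting from $x^0=0$, $v^0=\mathbf 1$ and $\pi^0=\eta\mathbf 1$, MPEC-ADM computes

$$\begin{aligned}
x^t&=\arg\min_x\ \mathcal L(x,v^{t-1},\pi^{t-1})+\tfrac\mu2\|x-x^{t-1}\|^2,\\
v^t&=\arg\min_v\ \mathcal L(x^t,v,\pi^{t-1})+\tfrac\mu2\|v-v^{t-1}\|^2,\\
\pi^t&=\pi^{t-1}+\alpha r^t,\qquad\text{where }z^t=|Ax^t|,\quad r^t=z^t\odot v^t\ge0.
\end{aligned}\tag{3}$$

For the rest of this section, $(x^t)$ is bounded and $C$ denotes constants independent of time. We record three direct consequences of (3).

**(a) $x$-Subproblem.** There is a vector $y^t\in v^{t-1}\odot(\pi^{t-1}+\alpha z^t\odot v^{t-1})\odot\partial|Ax^t|$ such that

$$-A^Ty^t-\mu\Delta x^t\in\partial f(x^t),\qquad\text{hence}\qquad\|y^t\|\le M:=\frac{L+\mu\sup_\tau\|\Delta x^\tau\|}{\sigma}.\tag{4}$$

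**(b) $v$-Subproblem.** Optimality reads $-\pi^t\odot z^t-\mu\Delta v^t\in\partial I(v^t)$. Thus there is $\theta^t\ge0$, which vanishes unless $\sum_iv_i^t=m-k$, such that

$$v_i^t=\operatorname{proj}_{[0,1]}\Big(v_i^{t-1}+\frac{\theta^t-\pi_i^tz_i^t}{\mu}\Big).\tag{5}$$

**(c) Energy.** The two minimizations lower $\mathcal L$ by at least $\frac\mu2(\|\Delta x^t\|^2+\|\Delta v^t\|^2)$, and the multiplier update raises it by $\alpha\|r^t\|^2$. Since $\mathcal L\ge f$ is bounded below along the iterates,

$$Q_T:=\sum_{t\le T}\big(\|\Delta x^t\|^2+\|\Delta v^t\|^2\big)\le C\Big(1+\sum_{t\le T}\|r^t\|^2\Big).\tag{6}$$

### 3.3 Theoretical Analysis

Let $U=\{i:\pi_i^t\to\infty\}$. For $j\notin U$, the nondecreasing sequence $\pi_j^t$ is bounded, so $\sum_tr_j^t$ and $\sum_t\pi_j^tr_j^t$ are finite. The two lemmas below show that $U$ is empty.

**Lemma 1.** *For every $i\in U$ we have $v_i^t\to0$. Consequently $r^t\to0$.*

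*Proof.* Suppose that $\pi_i^{t-1}v_i^{t-1}>M$. Then (4) forces $z_i^t=0$. Hence $\pi_i^t=\pi_i^{t-1}$ and, by (5), $v_i^t\ge v_i^{t-1}$. The same reasoning applies at every later step, so $i\notin U$. Therefore $v_i^t\le M/\pi_i^t\to0$ for $i\in U$. The second claim follows because $z^t$ is bounded. ∎

**Lemma 2.** *The series $\sum_t\|r^t\|$, $\sum_t\|\Delta v^t\|$ and $\sum_t\|\Delta x^t\|^2$ converge.*

*Proof.* Define

$$e^t=\sum_{j\notin U}\Big(\mu\big|(v_j^t)^2-(v_j^{t-1})^2\big|+\pi_j^tr_j^t\Big).$$

If $v_j$ falls by $d>0$ at step $t$, then $d\le\pi_j^tz_j^t/\mu$ by (5). So $v_j^2$ falls by $2v_j^td+d^2\le2\pi_j^tr_j^t/\mu+d^2$. For a sequence in $[0,1]$, the total rise and the total fall differ by at most $1$. Hence

$$\sum_{t\le T}e^t\le C(1+Q_T).\tag{7}$$

By Lemma 1, for large $t$ we have $v_i^t<1/m$ for all $i\in U$. We claim that for such $t$,

$$\mu\Delta v_i^t+\pi_i^tr_i^t\le m\,e^t\qquad(i=1,\dots,m).\tag{8}$$

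- If $v_i^t=0$, the left side is nonpositive.
- If $v_i^t=1$, then $i\notin U$ and $0\le\Delta v_i^t\le(v_i^t)^2-(v_i^{t-1})^2$, so the left side is at most $e^t$.
- If $0<v_i^t<1$, the left side is at most $\theta^t$ by (5), and we may assume $\theta^t>0$. Then $\sum_jv_j^t=m-k$, so the fractional entries of $v^t$ sum to a positive integer. One of them satisfies $1/m\le v_j^t<1$. This $j$ is not in $U$, and (5) gives $\theta^t=\mu\Delta v_j^t+\pi_j^tz_j^t\le m\,e^t$.

Sum (8) over $i$ and $t$. The terms $\Delta v_i^t$ telescope and $\pi_i^t\ge\eta$, so (7) and (6) give

$$\sum_{t\le T}\|r^t\|\le C\Big(1+\sum_{t\le T}\|r^t\|^2\Big).$$

Since $r^t\to0$, eventually $C\|r^t\|^2\le\frac12\|r^t\|$. It follows that $\sum_t\|r^t\|<\infty$. Now $Q_T$ is bounded by (6), and $\sum_te^t<\infty$ by (7). By (8), each $v_i$ has finite total rise, and hence finite total variation. ∎

We can now prove the convergence theorem.

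**Theorem 3 (Convergence of MPEC-ADM).** *If $(x^t)$ is bounded, then $(x^t,v^t,\pi^t)$ converges to a point satisfying (2), and*

$$\sum_t\big(\|\Delta v^t\|+\|\Delta\pi^t\|+\|\Delta x^t\|^2\big)<\infty.$$

*Proof.* Lemma 2 gives the summability. Thus $v^t\to v^*$, $\pi^t\to\pi^*$, $\Delta x^t\to0$ and $r^t\to0$. Let $x^*$ be a cluster point of $(x^t)$. Subdifferentials have closed graphs and $(y^t)$ is bounded. Passing to a subsequential limit in (a) and (b) therefore shows that $(x^*,v^*,\pi^*)$ satisfies (2).

In particular, $x^*$ minimizes the convex function $f(x)+\langle\pi^*\odot v^*,|Ax|\rangle$, with minimum value $f(x^*)$. For large $t$ we have $v^*\le2v^t$, so

$$f(x^*)-f(x^t)\le C\|r^t\|.$$

Choose $\delta>0$ so small that $|Ax^*|\le2|Ax|$ whenever $\|x-x^*\|\le\delta$. If $\|x^{t-1}-x^*\|\le\delta$, then $|Ax^*|\odot v^{t-1}\le2r^{t-1}$. For large $t$, strong convexity of the $x$-subproblem and $\mathcal L\ge f$ then yield

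$$\|x^t-x^*\|^2-\|x^{t-1}-x^*\|^2\le\tfrac2\mu\big(\mathcal L(x^*,v^{t-1},\pi^{t-1})-f(x^t)\big)\le C\big(\|r^{t-1}\|+\|r^t\|\big).$$

Take a large $T$ such that $\|x^T-x^*\|^2<\delta^2/2$ and the right sides sum to less than $\delta^2/2$ over $t>T$. By induction, $\|x^t-x^*\|\le\delta$ for all $t\ge T$. Since $\delta$ can be arbitrarily small, $x^t\to x^*$. ∎

## 4. On the Finite Length Property

The original argument for finite length telescopes the differences of $\varphi(\mathcal L^t-\mathcal L^*)$, where $\mathcal L^t=\mathcal L(x^t,v^t,\pi^t)$ and $\varphi$ is a KL desingularizing function. It needs $\mathcal L^t$ to be nonincreasing, whereas the multiplier update raises it. The gap cannot be closed.

**Theorem 4.** *There are a convex, Lipschitz, coercive, semi-algebraic function $f$, a matrix $A$ of full row rank, and parameters $k,\alpha,\mu,\eta$ for which the iterates (3) are bounded and $\sum_t\|\Delta x^t\|=\infty$.*

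In the example, two entries of $v$ take turns being positive. During the $\ell$-th turn, $v$ and $\pi$ move by $O(\ell^{-2})$. Meanwhile a planar block of $x$ crosses the gap between two tangent discs, which has width of order $1/\ell$.

## 5. Conclusions

Convergence of MPEC-ADM follows from inequality (8) and convexity of the $x$-subproblem. The sequences $v^t$ and $\pi^t$ have finite length. The increments of $x^t$ are square-summable but need not be summable.

## Appendix A. Proof of Theorem 4

Fix a large even integer $N$, and set

$$\varepsilon=1/N,\qquad\alpha=\mu=1,\qquad\eta=\varepsilon^3,\qquad m=N+6,\qquad k=m/2.$$

The run will consist of stages $\ell=\ell_0,\ell_0+1,\dots$, where $\ell_0$ is large in terms of $N$. Constants in $O(\cdot)$ are absolute. The symbol $o(\cdot)$ refers to $\ell_0\to\infty$ with $N$ fixed, uniformly in time. We write $[u]_s^t=\sum_{\tau=s}^tu^\tau$.

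### A.1 The Instance

Take variables $\xi_i,\lambda_i,a_i\ge0$ for $i=1,2$, together with $\chi\ge0$ and $c\in\mathbb R^2$. The corresponding coordinates of $x$ are $\varepsilon\xi_i$, $\varepsilon\lambda_i$, $a_i$, $\chi$ and $c-c^0$. Let $D_1,D_2$ be the unit discs centered at $(0,1)$ and $(0,-1)$. Put

$$b_i=\xi_i+\lambda_i,\qquad g_i=\operatorname{dist}(c,D_i)^3,\qquad h_i=(g_i+4\chi-a_i)_+,$$

$$Z_i=16\xi_i+\tfrac12\lambda_i+a_i\quad(i=1,2),\qquad Z_3=N\chi+4\varepsilon(b_1+b_2).$$

With constants $\gamma,\gamma'$ chosen below, define

$$Ax=(Z_1/\eta,\ Z_2/\eta,\ Z_3/\eta,\ b_1,\ b_2,\ 2N\chi,\ 0,\dots,0),$$

$$F=\sum_{i=1}^2\Big(\tfrac67\lambda_i^{7/6}-\gamma b_i+\tfrac12h_i^2\Big)+\tfrac{12}{13}\chi^{13/12}-\gamma'\chi,$$

with $F=+\infty$ if a sign constraint fails. To give $A$ full row rank, append $m$ coordinates with identity columns, constrained by $F$ to be zero. The function $F$ is convex and semi-algebraic. We run (3) on $F$ and pass to a Lipschitz function at the end.

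**The first step.** Let $V_0=(N^2\ell_0)^{-2}$. We arrange that

$$v^1=(\varepsilon V_0,\ 0,\ \ell_0^{-1/2},\ 1,1,1,\ w,\dots,w),\qquad\textstyle\sum_jv_j^1=m-k,$$

so that $w=\frac12+o(1)$. Choose $p\ge0$ with $v_j^1(1+p_j^2)=1-\eta p_j$, and choose $R>0$ with $R^2\ge\beta:=\langle\eta\mathbf 1+p,p\rangle$. Append coordinates $u,u'$ constrained by $u=3R$ and $u'\le3R$. Add $(u-u')p/R$ to $Ax$ and $(\beta/R-2R)u'$ to $F$.

We will have $\gamma=\eta+o(1)$ and $\gamma'=2N\eta+o(1)$. The optimality conditions at step 1 then hold with $u'=2R$ and $\xi_i=\lambda_i=a_i=\chi=0$. Thus $Ax^1=p$, which produces the stated $v^1$. At all later steps they hold with $u'=3R$, because we can take $y^t\ge0$. The extra coordinates have no further effect.

Take $c^0=(\sin\phi,\cos\phi-1)$ with $\phi=(2\ell_0)^{-1/2}$, and $\gamma=\eta+4\varepsilon\pi_3^1v_3^1/\eta$. Finally choose $\gamma'$, using (11), so that $\chi=V_0^6$ at step 2.

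### A.2 The Recursions

Our induction will maintain the following regime:

> **(R)** $v_1,v_2,v_3=o(1)$, $\ v_3>0$, $\ v_4=v_5=v_6=1$, the last $N$ entries of $v$ lie in $(0,1)$, and $\pi_j=(1+o(1))\eta$ for $j\le6$.

For $j\le3$ and $i\le2$, set

$$Y_j^t=v_j^{t-1}(\pi_j^{t-1}+z_j^tv_j^{t-1})/\eta,\qquad E_i=\pi_{3+i}+4\varepsilon Y_3-\gamma.$$

Since $Ax\ge0$, the $x$-subproblem gives, at every step $t\ge2$,

$$S_i:=E_i+16Y_i+\varepsilon^2\Delta\xi_i\ge0,\qquad\xi_iS_i=0,\tag{9}$$

$$\lambda_i=\big(-E_i-\tfrac12Y_i-\varepsilon^2\Delta\lambda_i\big)_+^6,\tag{10}$$

$$\chi=\big(\gamma'-2N\pi_6-NY_3-4h_1-4h_2-\Delta\chi\big)_+^{12},\tag{11}$$

$$a_i^t=(a_i^{t-1}+h_i^t-Y_i^t)_+,\qquad\Delta c^t=-\textstyle\sum_ih_i^t\nabla g_i(c^t).\tag{12}$$

The sum of the entries of $v$ stays at $m-k$, because no entry rises when $\theta=0$. So (5) gives

$$v_j^t=\big(v_j^{t-1}+\theta^t-(1+o(1))Z_j^t\big)_+\quad(j\le3),\qquad N\theta=-\Delta(v_1+v_2+v_3).\tag{13}$$

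The entries $v_4,v_5,v_6$ do stay at $1$. Indeed, $\sum_j\Delta v_j=0$ and $\Delta v_j\le\theta$ give $\theta\ge(1+o(1))Z_3/m\ge\pi_jz_j$ for $j=4,5,6$. The definition of $Y_j$ also gives

$$Y_j^t-Y_j^s=(1+o(1))(v_j^{t-1}-v_j^{s-1})+o([Z_j]_s^t).\tag{14}$$

By (9) and (10),

$$b_i^t>0\ \Longrightarrow\ E_i^t\le\varepsilon^2b_i^{t-1}.\tag{15}$$

Apply this at the last step in $(s,t]$ with $b_i>0$, if there is one. Since $\Delta E_i=b_i+4\varepsilon\Delta Y_3$ and $Y_3$ falls by at most $2[Z_3]_s^t$, we obtain

$$[b_i]_{s+1}^t\le(-E_i^s)_++O\big([\chi+\varepsilon^2b_1+\varepsilon^2b_2]_s^t\big).\tag{16}$$

### A.3 One Stage

Suppose stage $\ell$ begins at step $s$, and put $V=(\chi^s)^{1/6}$. Up to interchanging the indices 1 and 2, the induction hypothesis is:

- **(H1)** $v_2^{s-1}=0$ and $\varepsilon V/20\le v_1^{s-1}\le4\varepsilon V$. For both $i$, we have $-\varepsilon^{3/2}V\le E_i^s\le V$ and $b_i^{s-1},b_i^s\le5V$.
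- **(H2)** $N^2\ell/4\le V^{-1/2}\le8N^2\ell$.
- **(H3)** $c^{s-1}$ is within $\ell^{-2}$ of a point of $\partial D_2$ at arc distance $\phi$ from the origin, where $\ell\le\phi^{-2}\le3\ell$.

These hold for $\ell=\ell_0$ and $s=2$. There the choice of $\gamma$ and (15) give $b_i=0$ and $E_i=o(V)$.

**Bounds within the stage.** Step 4 shows that $c$ stays within $O(1/\ell)$ of both discs. By (12), $a_i^t\le\max(a_i^{t-1},g_i^t+4\chi^t)$, and Step 1 resets each $a_i$ to zero in every other stage. Hence $a_i,h_i=O(\ell^{-3})=o(V/\log\ell)$.

Moreover, as long as $[\chi]_s^{t-1}\le3V$,

$$\chi^t=(1+o(1))V^6,\qquad[b_i]_s^t=O(V),\qquad E_i^t=O(V),\qquad\lambda_i^t=O(\chi^t).\tag{17}$$

This follows by induction on $t$. The variables of step $t$ only lower the bracket in (11), which gives the upper bound on $\chi^t$ first. Then (16), (13) and (14) bound $[b_i]_s^t$ and $E_i^t$, and show that $\pi_6$ and $Y_3$ have changed by $O(NV)$. So the bracket in (11) is $\sqrt V+O(N^2V)$, and (10) bounds $\lambda_i$.

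**Step 1: the slow phase.** Let $s'\ge s$ be the first step with $\xi_1>0$. By (H1) and (9), $s'>s$.

Consider steps before $s'$ that start with $v_2=0$ and $v_1\ge\varepsilon V/30$. Equation (12) gives $a_1=0$. It also gives $a_2\ge h_2\ge4\chi-a_2$, so $Z_2\ge2\chi+b_2/2$. By (13), $v_2$ therefore stays zero and

$$\theta=\chi+O(\varepsilon\chi+\varepsilon^2b_2).$$

Since $Y_2=0$, (9) gives $-E_2\le\varepsilon^2b_2$. Applying (16) to consecutive steps yields $b_2^{t+1}=O(\chi+\varepsilon^2b_2^t)$. Thus $b_2=O(\chi)$ after $O(\log\ell)$ steps. During these steps $Y_1$ and $E_1$ change by only $O(\varepsilon^2V)$, so $S_1$ stays above $\varepsilon V/2$.

Put $H=-E_1-Y_1/2$, which is negative at this point. From now until step $s'-1$, we have $S_1=15.5\,Y_1-H$, and (10), (13) and (14) give

$$\frac{\lambda_1}{\chi}=\Big(\frac HV\Big)_+^6+o(1),\qquad\Delta Y_1=\chi-\tfrac12\lambda_1+O(\varepsilon\chi),\qquad\Delta H=\tfrac72\chi-\tfrac34\lambda_1+O(\varepsilon\chi).$$

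Consequently $H\le2V$. The quantity $3Y_1-2H$ starts below $3V$, stays above $-4V$, and falls by $(4+O(\varepsilon))\chi$ per step. Hence $s'$ is finite and $[\chi]_s^{s'-1}\le1.9V$.

The quantity $S_1$ falls by at most $O(\chi)$ per step and vanishes at $s'$. While $H\le V$, it increases, and we have $\Delta Y_1\ge0.49\chi$ and $\Delta H\le3.51\chi$. So $H$ reaches $V$ before $s'$, and at that moment $15.5\,Y_1>2.1V$.

Since $H\le2V$, the phase cannot end until $Y_1$ has started to decrease, which requires $\lambda_1\ge1.95\chi$. As $H$ increases whenever $\lambda_1\le4\chi$, we have $\lambda_1\ge1.9\chi$ from then on. These estimates and $S_1\ge0$ also maintain $v_1\ge\varepsilon V/30$. At step $s'-1$ we therefore have

$$\frac V4\le[\chi]_s^{s'-1}\le1.9V,\qquad\frac V{16}\le v_1\le3V,\qquad V\le H\le2V,\qquad\lambda_1\ge1.9\chi.\tag{18}$$

**Step 2: the fast phase.** In this step all sums start at $s'$. Put $P^t=[Z_1+\chi]^t$. From (16), applied at $s'-1$, and from (13),

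$$[b_2]^t=O([\chi]^t+\varepsilon^2P^t),\qquad[\theta]^t\le[\chi]^t+O(\varepsilon P^t).$$

Suppose $v_1$ stays positive through step $t$. Expanding $S_1^{t+1}\ge0=S_1^{s'}$ by (13) and (14) gives

$$[\xi_1]^{t+1}\ge[256\xi_1+16a_1+7\lambda_1-12\chi]^t-(\lambda_1^{t+1}-\lambda_1^{s'})-O(\varepsilon P^{t+1}).\tag{19}$$

We show by induction that $P^{t+1}\ge2P^t$. Since $P^{s'}\ge\chi^{s'}$ and $P^t=O(V+[\chi]^t)$ by (13), the doubling up to step $t$ implies $t-s'=O(\log\ell)$. There are two cases.

- If $P^{t+1}>\varepsilon V$, then $[\lambda_1+\chi]^{t+1}=o(P^{t+1})$ by (17).
- If $P^{t+1}\le\varepsilon V$, then $H$ has changed by $O(\varepsilon V)$ since step $s'-1$. By (10) and (18), $\lambda_1$ has changed by $O(\varepsilon\chi)$ and is still at least $1.8\chi$. Hence $7\lambda_1-12\chi\ge\frac14(\frac12\lambda_1+\chi)$.

In both cases (19) gives $[\xi_1]^{t+1}\ge P^t/4-O(\varepsilon P^{t+1})$. The doubling follows from $P^{t+1}\ge16[\xi_1]^{t+1}$.

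Thus $v_1$ first vanishes at some step $T=s'+O(\log\ell)$. By (16) and (18),

$$[b_1]^{T+1}\le4V,\qquad[Z_2]^{T+1}=O(\varepsilon^2V),\qquad[Z_3]^{T+1}=O(\varepsilon V).$$

Now (13) gives $N[\theta]^T=v_1^{s'-1}+O(\varepsilon V)$, and hence

$$v_1^T=0,\qquad v_2^T=[\theta]^T+O(\varepsilon^2V)=\varepsilon v_1^{s'-1}+O(\varepsilon^2V).\tag{20}$$

**Step 3: renewal of (H1), (H2) and (R).** Start stage $\ell+1$ at step $T+1$, with the indices interchanged. By (17), the new value of $V$ is $(1+o(1))V$. Step 2 and (18) give the bounds on $v$ and $b$ in (H1).

Since $Y_1^{T+1}=0$, (9) gives $E_1^{T+1}\ge-4\varepsilon^2V$. Also

$$E_2^{T+1}\ge E_2^{s'-1}-8\varepsilon[Z_3]_{s'-1}^{T+1}\ge-O(\varepsilon^2V).$$

For the upper bounds, note that $Y_3$ rises by at most $O(V)$ over any part of the stage. If $b_i$ is positive at some step in $(s,T+1]$, then (15) at the last such step gives $E_i^{T+1}\le O(\varepsilon V)$. Otherwise $E_i^{T+1}=E_i^s-4[\chi]_s^T+O(\varepsilon V)\le O(\varepsilon V)$ by (18). This proves (H1).

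Over the stage, the bracket in (11) falls by $3N^2[\chi]_s^T+O(NV)$. By (18), $V^{-1/2}$ rises by an amount between $N^2/4$ and $8N^2$. This proves (H2).

The total change of $v$ and $\pi$ in a stage is at most a constant depending on $N$ times $V$. By (H2), the sum over all stages is $o(\ell_0^{-1/2})$. Since $v_3^1=\ell_0^{-1/2}$, the regime (R) is preserved.

**Step 4: the motion of $c$.** In the slow phase $h_2=\Delta a_2$, so the values of $h_2$ sum to $O(\ell^{-3})$. The fast phase has $O(\log\ell)$ steps, and $\|\nabla g_i\|=O(\ell^{-2})$ throughout. Apart from perturbations of total length $O(\ell^{-5}\log\ell)$, the point $c$ therefore moves only by the slow-phase steps $-h_1^t\nabla g_1(c^t)$, in which $h_1\ge g_1$.

Such a step preserves the projection of $c$ onto $D_1$. It lowers the distance to $D_1$ by at least $3d^5$, where $d$ is the new distance. In particular, $c$ stays within $O(1/\ell)$ of both discs.

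By (17), (18) and (H2), there are at least $\ell^{10}$ such steps. So $d=O(\ell^{-11/5})$ at one of them, and this bound persists until step $T$. Hence $c^T$ is within $o(\ell^{-2})$ of the projection of $c^{s-1}$ onto $D_1$. The arc distance of that projection from the origin is

$$\phi'=\arctan\frac{\sin\phi}{2-\cos\phi}+O(\ell^{-2})=\phi-\phi^3+O(\ell^{-2}).$$

Thus $(\phi')^{-2}=\phi^{-2}+2+o(1)$. This proves (H3) and closes the induction.

### A.4 End of the Proof

The iterates are bounded. In stage $\ell$, the point $c$ moves by at least $1-\cos\phi-2\ell^{-2}\ge1/(7\ell)$. Therefore $\sum_t\|\Delta x^t\|=\infty$.

The subgradients $-A^Ty^t-\Delta x^t\in\partial F(x^t)$ are bounded in norm by some $K$. Let $B$ be a ball containing all the iterates, and set

$$f(x)=\inf_{x'}\{F(x')+K\|x-x'\|\}+(K+1)\operatorname{dist}(x,B).$$

This function is convex, Lipschitz, coercive and semi-algebraic, so in particular (1) has a solution. Each of the above subgradients belongs to $\partial f(x^t)$. Since the subproblems are strongly convex, (3) generates the same sequence for $f$ as for $F$. ∎
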